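\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\uq}{\underline{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PSC}{\mathcal{P}^{S\ge C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Two-Body Assignment Problem\\ with Small Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Israeli medical graduates are sent to their internship hospitals by lottery, and two graduates may ask to be sent together. With such couples, a matrix of target probabilities can in general be implemented only approximately. Bronfman, Alon, Hassidim and Romm showed that if single interns hold at least half of every hospital, then each intern's probabilities can be met within $L_1$ distance $2/\uq$, where $\uq$ is the smallest capacity. The case of small target probabilities was left open.

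We work on the same domain, with $\uq\ge2$. If no single intern has probability above $\delta$ at any hospital, we achieve error $(2+O(\uq^{-1/11}))\,\delta/\uq$ in deterministic polynomial time, keeping the capacities and the couples' probabilities exact. The order $\delta/\uq$ is optimal throughout. For every fixed $\delta$ we also determine the leading constant: the worst-case error is $(2+o(1))/(\lceil1/\delta\rceil\,\uq)$ as $\uq\to\infty$. Under the same assumptions on the singles, and for $\uq\ge24g$, we obtain error $10g\delta/\uq$ for groups of up to $g$ interns whose members may go to different hospitals.
\end{abstract}

\section{Introduction}

Each year about five hundred graduates of Israeli medical schools are divided by lottery among the hospitals that host internships. The mechanism adopted in 2014 is described in Bronfman's thesis \cite{thesis} and by Bronfman, Alon, Hassidim and Romm \cite{bahr}. It first computes the probability with which each intern should reach each hospital. It then writes this matrix as a weighted list of feasible assignments, from which one is drawn.

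Couples complicate the second step. A couple takes two seats in one hospital, so a matrix that respects all capacities in expectation may have no such list. Deciding whether it has one is NP-hard \cite{thesis,bahr}. The designer therefore has to move some interns away from their target probabilities, and wants to move them as little as possible.

In this paper we show that the known guarantee for this step can be improved by a factor of the order of the largest probability held by a single intern. The reason is that a single who is spread over many hospitals can absorb the randomness of the couples' placement at almost no cost. She is sent more often to hospitals that the couples happen to underuse and less often to those they overuse, and these changes cancel on average.

\section{Couples in the assignment problem}

The approximation theorem of \cite[Theorem 3]{thesis} concerns the domain $\PSC$, in which singles hold at least half of every hospital. It bounds each intern's $L_1$ error by $2/\uq$. The accompanying lower bound of $2/(\uq+2)$ uses singles who are promised one hospital with certainty. The thesis asks what happens on this domain when the entries of the matrix are small. It also asks whether a similar guarantee holds when partners may work in different hospitals of one city \cite[Section 8.1, Questions 3 and 4]{thesis}. We answer the first question, and answer the second for $\uq\ge48$.

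\subsection{Our Results}

Let $\delta\in(0,1]$ bound the target probabilities of the single interns. All our algorithms are deterministic, run in polynomial time and output an explicit list of assignments.

\begin{enumerate}
\item On $\PSC$ with $\uq\ge2$ we achieve error $(2+O(\uq^{-1/11}))\,\delta/\uq$, where the implied constant is absolute. For $\uq\ge12$ the error is also at most $12\delta/\uq$ (Theorem~\ref{th:main}).
\item On this domain an error of $2/(\lceil1/\delta\rceil\uq+3)$ can be unavoidable, even if the couples' probabilities are at most $\delta$ as well (Theorem~\ref{th:lower}). Hence the worst-case error is $\Theta(\delta/\uq)$ uniformly in both parameters. For every fixed $\delta$, our algorithm matches the lower bound up to a factor $1+o(1)$ as $\uq\to\infty$.
\item Suppose groups of at most $g$ interns have arbitrary joint lotteries over hospitals, singles hold at least half of every hospital, and $\uq\ge24g$. Then we achieve error $10g\delta/\uq$, which is of optimal order (Section~\ref{sec:groups}).
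\end{enumerate}

The upper bounds come from a finer estimate in terms of a random walk on the singles' probabilities (Theorem~\ref{th:walk}), which can be far below $2/\uq$ even when $\delta=1$. The unspecified constants are large, and we claim no numerical gain for the Israeli data of \cite{thesis}, where $\uq=4$.

\subsection{Related Work}

The closest work is \cite{thesis,bahr}, and we know of no later improvement of its bound. We take from it the model and the plan of placing the couples first and the singles second. Our lower bound is its two-hospital parity example with each hospital replaced by a region. Appendix B of \cite{thesis} shows that small probabilities need not help when some hospitals have no singles.

Budish, Che, Kojima and Milgrom \cite{bckm} extend the Birkhoff--von Neumann theorem to two laminar families of constraints, and Akbarpour and Nikzad \cite{an} add constraints that need only hold approximately. Nguyen, Peivandi and Vohra \cite{npv} implement lotteries over bundles of size at most $g$ while exceeding each capacity by at most $g-1$. Section 7.2 of \cite{thesis} outlines how this gives error of order $1/\uq$ for groups of bounded size. That argument gains nothing from small $\delta$.

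Our placement of the couples uses discrepancy theory. Without side constraints, the covariance bound we need is provided by the Gram--Schmidt walk \cite{bdgl,hssz}. Bansal \cite{bansal} combines iterated rounding with concentration when the hard constraints leave slack, and Ercan \cite{ercan} treats vector balancing and rounding in matroid base polytopes. We need a version that respects flow constraints, and prove it in Appendix~\ref{app:rounding} from known ingredients. These are the dimension count of Beck and Fiala \cite{bf}, movement orthogonal to leading eigenvectors as in Larsen \cite{larsen}, and the conversion of a rounding algorithm into a lottery due to Carr and Vempala \cite{cv}. The adjustment of the singles is modeled on alternating row and column scaling \cite{sk}.

\subsection{Model and Notation}

A problem consists of a set $S$ of singles, a set $C$ of couples, a set $H$ of hospitals and a nonnegative rational \emph{target matrix} $M$, with a row for each intern and a column for each hospital. Rows sum to $1$, and partners have equal rows. The column sums are the integer \emph{capacities} $q_h$, and $\uq=\min_hq_h$. A \emph{deterministic assignment} places every intern, keeps each couple together and fills each hospital exactly. In a lottery over deterministic assignments, the \emph{error of intern $i$} is
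\[
\sum_{h\in H}\bigl|\Pr[i\text{ is assigned to }h]-M_{i,h}\bigr|.
\]
The \emph{error of the lottery} is the largest error of an intern.

Let $X=(x_{sh})$ be the submatrix of $M$ formed by the singles' rows. Put $\sigma_h=\sum_sx_{sh}$ and $\sigma=\min_h\sigma_h$; we always assume $\sigma>0$. The domain $\PSC$ is defined by $\sigma_h\ge q_h/2$ for all $h$. On this domain we require $\uq\ge2$, since with unit capacities there may be no deterministic assignment.

Define probability vectors $v_h\in\R^S$, an $S\times S$ matrix $Q$ and numbers $\rho_0,\rho_1,\dots$ by
\[
v_h(s)=\frac{x_{sh}}{\sigma_h},\qquad
Q_{ss'}=\sum_h\frac{x_{sh}x_{s'h}}{\sigma_h},\qquad
\rho_t=\max_{h,s}\,(Q^tv_h)(s).
\]
The matrix $Q$ is symmetric and doubly stochastic, so $\rho_t$ is nonincreasing in $t$. If the entries of $X$ are at most $\delta$, then
\begin{equation}\label{eq:rho}
\rho_0\le\delta/\sigma,\qquad\text{and on $\PSC$ therefore}\qquad \rho_0\le2\delta/\uq.
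\end{equation}

A \emph{placement} sends each couple to a hospital. Its \emph{surplus} $d_h$ is the number of seats that $M$ gives to couples at $h$, minus the number they take in the placement. Thus $\sum_hd_h=0$, and the integer $\sigma_h+d_h$ is the number of seats left for singles at $h$.

The norm $\|\cdot\|$ is Euclidean. Products, absolute values and inequalities of vectors are entrywise. Constants in $O(\cdot)$ are absolute, and those in $O_\delta(\cdot)$ depend only on $\delta$. We use the Birkhoff--von Neumann theorem in the following form \cite{bckm}: a nonnegative rational matrix with row sums $1$ and integer column sums can be written, in polynomial time, as a convex combination of $0/1$ matrices with the same row and column sums.

\subsection{Approximation}

\subsubsection{Lower bound}

\begin{theorem}\label{th:lower}
For all integers $k\ge1$ and $q\ge2$ there is a problem in $\PSC$, with all capacities equal to $q$ and all entries of $M$ at most $1/k$, on which every lottery has error at least $2/(kq+3)$.
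\end{theorem}

\begin{proof}
Let $N$ be the least integer with $N\ge kq/2$ and $N\not\equiv kq\pmod2$. Then $N\le(kq+3)/2$ and $N\le kq-1$. Take two regions of $k$ hospitals each, and the target matrix of Table~\ref{tab:lower}. Every hospital has $\sigma_h=N/k\ge q/2$ and capacity $N/k+2(kq-N)/(2k)=q$.

\begin{table}[htbp]
\centering
\caption{The probabilities used in Theorem~\ref{th:lower}}\label{tab:lower}
\begin{tabular}{|l|c|c|}\hline
 & each hospital of region 1 & each hospital of region 2\\\hline
$N$ singles & $1/k$ & $0$\\\hline
$N$ singles & $0$ & $1/k$\\\hline
$kq-N$ couples & $1/(2k)$ & $1/(2k)$\\\hline
\end{tabular}
\end{table}

In a deterministic assignment, the number of singles in region 1 has the parity of $kq$, so it is not $N$. Hence some single is outside her own region. In any lottery, one of the $2N$ singles is therefore outside her region with probability at least $1/(2N)$. Her error is at least $1/N\ge2/(kq+3)$.
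\end{proof}

In this example $\rho_t=1/N$ for every $t$, so the error is at least $\rho_t$. For $k=1$ and $q\equiv2\pmod4$ we have $1/N=2/q$. Thus the bound $2/\uq$ is attained, and a general improvement has to involve a second parameter.

\subsubsection{Algorithm for the upper bound}

The algorithm of \cite{thesis} removes singles from a hospital with negative surplus and seats them wherever there is room. Its analysis counts every such move as error. We instead pass each surplus along a random walk that alternates between hospitals and singles, adding and subtracting probability on the way. These changes have mean zero, so they cause no error. Only at the end of the walk is a row sum disturbed, and only this disturbance has to be paid for.

Two choices keep the disturbance small. First, the couples are placed in a correlated way, so that the surpluses reaching the same single nearly cancel. This already gives the right order of magnitude. Second, to obtain the right constant, hospitals are gathered into classes around certain centers. The total surplus of a class has expected absolute value at most $1$, and it is spread over the singles who belong to the center. Algorithm~\ref{alg} gives the outline; the details are in the proof of Theorem~\ref{th:walk}.

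\begin{algorithm}[htbp]
\caption{Decomposition with balanced surpluses}\label{alg}
\begin{algorithmic}[1]
\State Choose the centers and partition $H$ into classes
\State Compute a balanced lottery over placements (Lemma~\ref{le:couples})
\ForAll{placements in this lottery}
\State Pass the surpluses along the random walk, turning $X$ into $Y$
\State Restore the row sums of $Y$ and decompose it (Lemma~\ref{le:singles})
\State Join each resulting assignment of singles to the placement
\EndFor
\State Output the joined assignments, with the products of their weights
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
There is a deterministic polynomial time algorithm that, given a problem in $\PSC$ with $\uq\ge2$, outputs a lottery in which the couples have no error. If all entries of $X$ are at most $\delta\le1$, the error of this lottery is at most each of the following:
\begin{enumerate}
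\item[(a)] $\bigl(2+O(\uq^{-1/11})\bigr)\,\delta/\uq$;
\item[(b)] $12\delta/\uq$, provided $\uq\ge12$;
\item[(c)] $\bigl(2+O_\delta(\uq^{-1/22})\bigr)\big/\bigl(\lceil1/\delta\rceil\,\uq\bigr)$.
\end{enumerate}
\end{theorem}

We derive it from a statement that is not restricted to $\PSC$.

\begin{theorem}\label{th:walk}
Let $t\ge0$ be an integer. In deterministic polynomial time one can compute a lottery in which the couples have no error and every single has error at most
\begin{enumerate}
\item[(i)] $6\rho_t$, provided $\sigma\ge8t+6$;
\item[(ii)] $(1+O(\eta))\rho_t$, provided $\eta\in\{\frac12,\frac13,\dots\}$ and $\sigma\ge28(t+1)\eta^{-11}$.
\end{enumerate}
\end{theorem}

The first lemma places the couples. Its proof is in Appendix~\ref{app:rounding}.

\begin{lemma}\label{le:couples}
Suppose $H$ is partitioned into classes and each hospital has a vector $y_h\in\mathbb{Q}^m$. In polynomial time one can compute a lottery over placements that gives every couple its target probabilities, so that $\E d_h=0$, and has the following properties. In every outcome $|d_h|\le2$ for all $h$. For every class $G$ and every $r\in\R^m$,
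\begin{gather}
\E\Bigl|\sum_{h\in G}d_h\Bigr|\le1,\label{eq:class}\\
\E\Bigl\langle r,\sum_{h\in G}d_hy_h\Bigr\rangle^2\le36\,\|r\|^2\max_{h\in G}\|y_h\|^2.\label{eq:cov}
\end{gather}
\end{lemma}

We may ask for \eqref{eq:cov} for two families of vectors at once, with $180$ in place of $36$. Indeed, in each class where neither family vanishes, rescale one of them so that their largest norms agree within a factor of $2$. Then apply the lemma to the concatenated vectors.

The second lemma seats the singles.

\begin{lemma}\label{le:singles}
Fix a lottery over placements. For $i=1,\dots,\ell$ let $t_i\ge0$ be an integer and let $\theta_i\ge0$. Let $w^i_h\in\mathbb{Q}^S$, for $h\in H$, be vectors that depend on the outcome. Suppose that $\sum_i(2t_i+1)\theta_i\le\sigma$ and that, for all $i$ and $h$,
\[
\E w^i_h=0,\qquad |w^i_h|\le\theta_i\,Q^{t_i}v_h,\qquad \sum_{i'}\sum_sw^{i'}_h(s)=d_h,
\]
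where the last two conditions hold in every outcome. Put $R=\sum_{i,h}w^i_h$. Then the lottery extends to a lottery over deterministic assignments in which each single $s$ has error at most $\E|R(s)|$. The time needed is polynomial in the size of the data and in the $t_i$.
\end{lemma}

\begin{proof}
Consider the walk that moves from hospital $h$ to single $s$ with probability $v_h(s)$, and from single $s$ to hospital $h$ with probability $x_{sh}$. Fix an outcome and an index $i$, and write $t=t_i$. A trajectory $h_0,s_0,h_1,s_1,\dots,h_t,s_t$ defines an $S\times H$ matrix $\chi$ as follows. Starting from zero, add $1$ at $(s_l,h_l)$ for $0\le l\le t$, and subtract $1$ at $(s_{l-1},h_l)$ for $1\le l\le t$. Column $h_0$ and row $s_t$ of $\chi$ sum to $1$, and all other rows and columns sum to $0$. Given $h_0=h$, the law of $s_t$ is $Q^tv_h$. Let
\[
\Gamma^i=\sum_h\E_{\mathrm{walk}}\Bigl[\frac{w^i_h(s_t)}{(Q^tv_h)(s_t)}\,\chi\Bigm|h_0=h\Bigr].
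\]
Column $h$ of $\Gamma^i$ sums to $\sum_sw^i_h(s)$, and row $s$ sums to $\sum_hw^i_h(s)$. By the Markov property, $\Gamma^i$ can be computed with matrix products.

Give the walk started at $h$ weight $\sigma_h$. By induction, at each of the $2t+1$ steps, the total weight moving between a single $s$ and a hospital $h'$ is $x_{sh'}$. Since $\sigma_h/\sigma\ge1$, it follows that $|\Gamma^i|\le(2t_i+1)\theta_iX/\sigma$ entrywise. Hence $Y=X+\sum_i\Gamma^i$ is nonnegative. Its column sums are $\sigma_h+d_h$ and its row sums are $1+R(s)$. Since $\Gamma^i$ is linear in the vectors $w^i_h$, we also have $\E Y=X$.

The entries of $Y$ add up to $|S|$. So the total excess of the rows with sum above $1$ equals the total deficit of the other rows. Scale each row of the first kind down to sum $1$. In each column, give the removed mass to the deficient rows in proportion to their deficits. The resulting matrix $\hat Y$ has row sums $1$ and the column sums of $Y$. Each row has moved in one direction only, so $\|\hat Y_s-Y_s\|_1=|R(s)|$. Now decompose $\hat Y$ by the Birkhoff--von Neumann theorem. The error of $s$ is $\|\E(\hat Y_s-Y_s)\|_1\le\E|R(s)|$.
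\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:walk}]
Write $\rho=\rho_t$, let $r_s$ be row $s$ of $Q^{t+1}$, and put
\[
a_h=Q^tv_h,\qquad b_h=Q^{t+1}a_h=Q^{2t+1}v_h.
\]
Row $s$ of $Q$ is $\sum_hx_{sh}v_h$. By symmetry of $Q$,
\[
r_s=\sum_hx_{sh}a_h,\qquad b_h=\sum_sa_h(s)\,r_s,\qquad b_h(s)=\ip{r_s}{a_h}.
\]
Thus $r_s$ and $b_h$ are convex combinations of the vectors $a_{h'}$. All of these are probability vectors with entries at most $\rho$, so their squared norms are at most $\rho$.

For part (i), apply Lemma~\ref{le:couples} with one class and $y_h=a_h$. Then apply Lemma~\ref{le:singles} with $\ell=1$, $w^1_h=d_hb_h$, $t_1=2t+1$ and $\theta_1=2$. Here $R(s)=\ip{r_s}{\sum_hd_ha_h}$, so \eqref{eq:cov} gives $\E R(s)^2\le36\rho^2$. Hence $\E|R(s)|\le6\rho$.

We prove part (ii) in four steps.

\paragraph{Step 1: the centers.}
Start with $u=0\in\R^S$ and go through the hospitals once. If the current hospital $j$ satisfies $\ip{a_j}{u}\le\eta\|a_j\|^2$, call it a \emph{center}, set $\mu_j=a_j\,(1-u/\rho)$, and replace $u$ by $u'=u+\mu_j$. The identities
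\[
\rho-u'=(\rho-u)(1-a_j/\rho),\qquad u'=a_j+u\,(1-a_j/\rho)
\]
show that $u$ never exceeds $\rho$, hence never decreases, and that $u'\ge a_j$. The mass $m_j=\sum_s\mu_j(s)$ equals $1-\ip{a_j}{u}/\rho$. Let $J$ be the set of centers, and from now on let $u$ be the final vector. Then
\begin{equation}\label{eq:pack}
0\le\mu_j\le a_j,\qquad 1-\eta\le m_j\le1,\qquad \sum_{j\in J}\mu_j=u\le\rho.
\end{equation}
Every hospital satisfies $\ip{a_h}{u}\ge\eta\|a_h\|^2$: a center because $u\ge a_h$, and any other hospital because it failed the test. By convexity of the squared norm,
\begin{equation}\label{eq:max}
\ip{b_h}{u}\ge\eta\|b_h\|^2\qquad\text{for all }h.
\end{equation}

\paragraph{Step 2: the classes.}
Put $p_{hj}=\ip{b_h}{\mu_j}/\rho$ and $p_h=\sum_{j\in J}p_{hj}=\ip{b_h}{u}/\rho$. Partition $H$ into possibly empty classes as follows.
\begin{itemize}
\item If $p_{hj}\ge\eta^5$ for some center $j$, choose one such $j$ and put $h$ in $H_j$.
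\item Otherwise, if $p_h\ge\eta^3$, put $h$ in $H_*$. The probability vector $\pi_h=(p_{hj}/p_h)_{j\in J}$ then has entries at most $\eta^2$, so $\|\pi_h\|^2\le\eta^2$.
\item Put every remaining $h$ in $H_\circ$. By \eqref{eq:max}, it has $\|b_h\|^2\le\eta^2\rho$.
\end{itemize}

\paragraph{Step 3: the couples.}
Apply Lemma~\ref{le:couples} to this partition with two families. The first is $a_h/p_{hj}$ on $H_j$, $a_h/p_h$ on $H_*$, and $b_h$ on $H_\circ$. The second is $\pi_h$ on $H_*$ and zero elsewhere. Define the random vectors
\[
f_j=\frac1\rho\Bigl(\sum_{h\in H_j}\frac{d_hb_h}{p_{hj}}+\sum_{h\in H_*}\frac{d_hb_h}{p_h}\Bigr)\quad(j\in J),
\qquad
\zeta=\sum_{h\in H_\circ}d_h\,Q^{t+1}b_h.
\]
They have mean zero. Recall that $b_h(s)=\ip{r_s}{a_h}$ and $(Q^{t+1}b_h)(s)=\ip{r_s}{b_h}$. So \eqref{eq:cov} for the first family, with $r=r_s$, gives
\begin{equation}\label{eq:moments}
\E f_j(s)^2=O(\eta^{-10}),\qquad \E|\zeta(s)|=O(\eta\rho).
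\end{equation}
Moreover,
\[
\ip{\mu_j}{f_j}=\sum_{h\in H_j}d_h+\sum_{h\in H_*}d_h\pi_h(j).
\]
Apply \eqref{eq:class} to the first sum. To the second, apply \eqref{eq:cov} for the second family, with $r$ the $j$th unit vector. This gives $\E|\ip{\mu_j}{f_j}|\le1+O(\eta)$.

Let $\bar f_j(s)$ be the point of $[-\eta^{-11},\eta^{-11}]$ nearest to $f_j(s)$, and put
\[
\tilde f_j=\bar f_j-\E\bar f_j,\qquad T_j=\ip{\mu_j}{\tilde f_j}.
\]
Then $|\tilde f_j|\le2\eta^{-11}$ and $|T_j|\le2\eta^{-11}m_j$. Since $|f_j-\bar f_j|\le\eta^{11}f_j^2$ and $\E f_j=0$, we obtain
\begin{equation}\label{eq:clip}
\E|f_j(s)-\tilde f_j(s)|\le2\eta^{11}\,\E f_j(s)^2=O(\eta),
\qquad\text{and so}\qquad \E|T_j|\le1+O(\eta).
\end{equation}

\paragraph{Step 4: the singles.}
We apply Lemma~\ref{le:singles} with $\ell=3$ and the following vectors; those not listed are zero.
\begin{align*}
w^1_h&=d_h\,b_h\,\mu_j/(\rho\,p_{hj}) &&(h\in H_j),\\
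w^1_h&=d_h\,b_h\,u/(\rho\,p_h) &&(h\in H_*),\\
w^2_h&=d_h\,Q^{t+1}b_h &&(h\in H_\circ),\\
w^3_j&=\mu_j\,(T_j/m_j-\tilde f_j) &&(j\in J).
\end{align*}
All have mean zero. The entries of each vector in the first three lines sum to $d_h$, and those of $w^3_j$ sum to zero. By \eqref{eq:pack} we may take
\[
(t_1,\theta_1)=(2t+1,\,2\eta^{-5}),\quad (t_2,\theta_2)=(3t+2,\,2),\quad (t_3,\theta_3)=(t,\,4\eta^{-11}).
\]
Then $\sum_i(2t_i+1)\theta_i\le(28t+20)\eta^{-11}\le\sigma$, as required. Since $\sum_hw^1_h=\sum_j\mu_jf_j$, we have
\[
R=\zeta+\sum_{j\in J}\mu_j\Bigl(f_j-\tilde f_j+\frac{T_j}{m_j}\Bigr).
\]
By \eqref{eq:pack}, \eqref{eq:moments} and \eqref{eq:clip},
\[
\E|R(s)|\le O(\eta\rho)+u(s)\Bigl(O(\eta)+\frac{1+O(\eta)}{1-\eta}\Bigr)\le(1+O(\eta))\rho.
\]

For the running time, note that $t$ and $1/\eta$ are at most $\sigma\le|S|$. In Step 1, $1-u/\rho$ is always a product of at most $|H|$ factors $1-a_j/\rho$, so all numbers have polynomial size. The expectations are sums over the explicit lottery of Lemma~\ref{le:couples}.
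\end{proof}

The next lemma accounts for the ceiling in Theorem~\ref{th:main}(c).

\begin{lemma}\label{le:mixing}
If all entries of $X$ are at most $\delta\le1$ and $k=\lceil1/\delta\rceil$, then $\rho_t\le(1+O_\delta(t^{-1/2}))/(k\sigma)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $D=\operatorname{diag}(\sigma_h)$ and $P=D^{-1}X^{\top}X$. The matrix $P$ is stochastic. It is self-adjoint for the inner product with weights $\sigma_h$, and its spectrum lies in $[0,1]$. Fix $h$, and let $f=P^tD^{-1}e_h$, where $e_h$ is the unit vector at $h$. Then $Q^tv_h=Xf$, so it suffices to bound the largest entry of $f$.

The rows of $X$ sum to $1$, so $|H|\ge k$. Number the hospitals so that $f_1\ge f_2\ge\cdots$. Since $f\ge0$ and $\sum_i\sigma_if_i=1$, we have $f_k\le1/(k\sigma)$. Also,
\[
\sum_{i<i'}(X^{\top}X)_{ii'}(f_i-f_{i'})^2=f^{\top}D(I-P)f
\le\frac1{\sigma}\max_{0\le\lambda\le1}\lambda^{2t}(1-\lambda)\le\frac1{(2t+1)\sigma}.
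\]
Let $\gamma=1-(k-1)\delta>0$ and $1\le l<k$. Every single has probability at least $\gamma$ outside the first $l$ hospitals. Hence $\sum_{i\le l<i'}(X^{\top}X)_{ii'}\ge\gamma\sigma$, and therefore $\gamma\sigma(f_l-f_{l+1})^2\le1/((2t+1)\sigma)$. Adding the $k-1$ gaps gives
\[
f_1\le\frac1{k\sigma}+\frac{k-1}{\sigma\sqrt{\gamma(2t+1)}}.\qedhere
\]
\end{proof}

The last lemma covers capacities that are too small for Theorem~\ref{th:walk}. Its proof is in Appendix~\ref{app:small}.

\begin{lemma}\label{le:small}
For every problem in $\PSC$ with $\uq\ge2$, one can compute in polynomial time a lottery with no error for the couples and error $O(\rho_0)$ for the singles.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Compute the lottery of Lemma~\ref{le:small}. Whenever their hypotheses hold, also compute the lottery of Theorem~\ref{th:walk}(i) with $t=0$, and those of Theorem~\ref{th:walk}(ii) with $t=0$ and with $t=\lfloor\sqrt\sigma\rfloor$, using the smallest admissible $\eta$. Output the lottery with the least error. Recall that $\sigma\ge\uq/2$.

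Part (b) follows from Theorem~\ref{th:walk}(i) and \eqref{eq:rho}. For part (a), if $\sigma\ge28\cdot2^{11}$, then Theorem~\ref{th:walk}(ii) applies with $t=0$ and $\eta=O(\sigma^{-1/11})$, and \eqref{eq:rho} gives the claim. Otherwise $\uq$ is bounded by an absolute constant, and Lemma~\ref{le:small} with \eqref{eq:rho} suffices.

For part (c), once $\sigma$ exceeds an absolute constant, $t=\lfloor\sqrt\sigma\rfloor$ allows $\eta=O(\sigma^{-1/22})$, and Lemma~\ref{le:mixing} gives the claim. For bounded $\sigma$ it is trivial, since no error exceeds $2$.
\end{proof}

\section{Extensions}

\subsection{Fewer singles, and singles with large probabilities}

Suppose that in every hospital the singles hold at least $\alpha>0$ times as much as the couples. Then $\sigma\ge\alpha\uq/(1+\alpha)$, and the bound of \cite[Section 7.1]{thesis} is $(1+\alpha)/(\alpha\uq)$. For fixed $\alpha$ and $\uq\to\infty$, Theorem~\ref{th:walk}(ii) multiplies this bound by $(1+o(1))\delta$.

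Theorem~\ref{th:walk} can also help when some singles are promised a hospital with certainty. Since $(Qv_h)(s)=\sum_{h'}x_{sh'}\ip{v_{h'}}{v_h}$, we have
\[
\rho_1\le\max_h\|v_h\|^2\le\bar\delta/\sigma,\qquad\text{where }\ \bar\delta=\max_h\sum_sv_h(s)\,x_{sh}.
\]
Thus the error is at most $(1+o(1))\bar\delta/\sigma$ as $\sigma\to\infty$. Here only a weighted average of each column of $X$ has to be small. Finally, if the second largest eigenvalue of $Q$ is $\lambda<1$, then $\rho_t\le1/|S|+\lambda^t$. For $\sigma\ge6$, part (i) then gives error at most $6/|S|+6\lambda^{\lfloor(\sigma-6)/8\rfloor}$.

\subsection{Larger groups, and partners in different hospitals}\label{sec:groups}

Replace the couples by disjoint groups of at most $g$ interns, where $g\ge2$. An \emph{option} of a group names a hospital for each member. Each group comes with an explicitly listed rational probability distribution over options. As before, the capacity of a hospital is its expected number of interns and is an integer. A deterministic assignment now gives every group one of its options, seats the singles and fills each hospital exactly. Couples who only ask to share a city are a special case with $g=2$.

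\begin{theorem}\label{th:groups}
Let $t\ge0$ be an integer with $\sigma\ge4g(4t+3)$. In polynomial time one can compute a lottery in which every group has exactly its prescribed distribution and every single has error at most $5g\rho_t$. In particular, the error is at most $10g\delta/\uq$ if $\sigma_h\ge q_h/2$ for all $h$, all entries of $X$ are at most $\delta$, and $\uq\ge24g$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{le:general} of Appendix~\ref{app:rounding}, with a coordinate $i$ for each option of each group. Let $z^0_i$ be its probability and $n_{ih}$ the number of members it sends to $h$. Given a set $F$ of coordinates, call $h$ \emph{heavy} if $\sum_{i\in F}n_{ih}>4g$. Let $V_F$ consist of the vectors $\Delta$ supported on $F$ that sum to zero on each group and satisfy $\sum_in_{ih}\Delta_i=0$ for every heavy $h$.

Let $F\ne\emptyset$ be the set of fractional coordinates of a reachable point. A group that meets $F$ has at least two coordinates in it, and fewer than $|F|/4$ hospitals are heavy. Hence $\dim V_F>|F|/4>2\lceil|F|/8\rceil-2$. So the lemma applies with $L=8$ and one block containing all coordinates. Take $y_i=\sum_hn_{ih}a_h$, with $a_h,b_h,r_s$ as in the proof of Theorem~\ref{th:walk}. Then $\|y_i\|^2\le g^2\rho_t$.

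The resulting lottery gives every group its distribution, and its surpluses are $d_h=\sum_in_{ih}(z^0_i-z_i)$. The load of $h$ is constant while $h$ is heavy, and changes by at most $4g$ afterwards. Thus $|d_h|\le4g$. Lemma~\ref{le:singles} uses a placement only through its surpluses, so it applies with $w^1_h=d_hb_h$, $t_1=2t+1$ and $\theta_1=4g$. We obtain
\[
\E R(s)^2=\E\Bigl\langle r_s,\sum_i(z_i-z^0_i)y_i\Bigr\rangle^2\le\frac{64}{3}g^2\rho_t^2\le(5g\rho_t)^2.
\]
The last assertion is the case $t=0$.
\end{proof}

The order $g\delta/\uq$ is optimal in this range. It suffices to consider even $g$. In Theorem~\ref{th:lower}, take $k=\lceil1/\delta\rceil$ and let $N\ge kq/2$ be least with $N\equiv kq-g/2\pmod g$. Replace the couples by $2(kq-N)/g$ groups of size $g$, each sent together to a uniformly random hospital. Now at least $g/2$ singles are always outside their region, so the error is at least $g/(2N)\ge g/(kq+2g)$.

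\section{Conclusion}

On the domain $\PSC$ with $\uq\ge2$, the worst-case cost of keeping couples together is of order $\delta/\uq$, and for fixed $\delta$ we have found its leading constant. In that limit the worst case is a parity obstruction between two regions. The earlier rate $2/\uq$ arises when each region is one hospital. Any fixed $\delta<1$ already reduces it asymptotically by at least one half.

\subsection{Open questions}

\begin{enumerate}
\item Is error $2\delta/\uq$, with no lower order term, always achievable on $\PSC$ with $\uq\ge2$?
\item What is the optimal constant when partners may go to different hospitals, and what happens in that model when capacities are small?
\item Can the lottery be computed without the ellipsoid method, fast enough to be tested on data from the match?
\end{enumerate}

\appendix

\section{Rounding with bounded covariance}\label{app:rounding}

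Let $z^0\in[0,1]^n$ be rational, and let $F(z)=\{i:0<z_i<1\}$. For each nonempty $F\subseteq\{1,\dots,n\}$ let $V_F$ be a linear space of vectors supported on $F$, given by rational equations computable in polynomial time. A \emph{move} replaces a nonintegral point $z$ by a point of $[0,1]^n\cap(z+V_{F(z)})$. A point is \emph{reachable} if finitely many moves lead to it from $z^0$.

Let $B_1,B_2,\dots$ be disjoint nonempty sets of coordinates, called \emph{blocks}. For each $i\in B_j$ let $y_i\in\mathbb{Q}^m$, and put
\[
\omega_j=\max_{i\in B_j}\|y_i\|^2,\qquad \xi_j(z)=\sum_{i\in B_j}(z_i-z^0_i)\,y_i.
\]
For a given $F$, write $F_j=F\cap B_j$ and $n_j=|F_j|$.

\begin{lemma}\label{le:general}
Let $L$ be a positive integer. Suppose that for every nonintegral reachable point $z$, the set $F=F(z)$ satisfies
\begin{equation}\label{eq:dim}
\dim V_F>\sum_{j:\,n_j>0}\bigl(2\lceil n_j/L\rceil-2\bigr).
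\end{equation}
Then one can compute in deterministic polynomial time a distribution over reachable integral points with $\E z=z^0$ and $\E\,\xi_j\xi_j^{\top}\preceq\frac{L^2}{3}\omega_jI$ for all $j$.
\end{lemma}

\begin{proof}
For a vector $\beta$ and symmetric $m\times m$ matrices $W_j$, let
\[
\Psi(z)=\ip{\beta}{z-z^0}+\sum_j\xi_j(z)^{\top}W_j\,\xi_j(z).
\]

\paragraph{Step 1: one good point.}
Let $\beta$ and the $W_j$ be rational, with all $W_j\succeq0$. We find in polynomial time a reachable integral $z$ with
\begin{equation}\label{eq:oracle}
\Psi(z)\le1.1\cdot\frac{L^2}{4}\sum_j\omega_j\tr W_j.
\end{equation}
Compute rationals $\lambda_{j,1}\ge\dots\ge\lambda_{j,m}$ that bound the ordered eigenvalues of $W_j$ from above and sum to at most $1.1\tr W_j$. Set $\lambda_{j,k}=0$ for $k>m$. Put $\tau_j(l)=L\omega_j\lambda_{j,\lceil l/L\rceil}$, which is nonincreasing in $l\ge1$, and
\[
\Phi_F(z)=\sum_{j:\,n_j>0}\Bigl(\frac14\sum_{l=1}^{n_j}\tau_j(l)-\tau_j(n_j)\sum_{i\in F_j}\bigl(z_i-\tfrac12\bigr)^2\Bigr).
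\]
At $z^0$, the potential $\Psi(z)+\Phi_{F(z)}(z)$ is at most the right side of \eqref{eq:oracle}. At an integral point it equals $\Psi(z)$. So it suffices to find, at each nonintegral reachable $z$, a move that shrinks $F=F(z)$ without increasing the potential.

Fix $j$ with $n_j>0$. Let $k=\lceil n_j/L\rceil$, and let $A_j$ be the matrix with columns $y_i$, $i\in F_j$. The trace of $A_j^{\top}A_j$ is at most $n_j\omega_j$, so its $k$th largest eigenvalue is at most $L\omega_j$. For $\Delta\in V_F$, let $\Delta_j$ be its restriction to $F_j$. Require $\Delta_j$ to be orthogonal to the $k-1$ leading eigenvectors of $A_j^{\top}A_j$. Require also that $A_j\Delta_j$ be orthogonal to the $\min(k-1,m)$ leading eigenvectors of $W_j$. These are at most $2k-2$ linear conditions, and they imply
\[
(A_j\Delta_j)^{\top}W_j(A_j\Delta_j)\le\lambda_{j,k}\|A_j\Delta_j\|^2\le\tau_j(n_j)\|\Delta_j\|^2.
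\]
By \eqref{eq:dim}, some nonzero $\Delta\in V_F$ meets these conditions for all $j$. Hence the rational quadratic form
\[
\sum_{j:\,n_j>0}\Bigl((A_j\Delta_j)^{\top}W_j(A_j\Delta_j)-\tau_j(n_j)\|\Delta_j\|^2\Bigr)
\]
is not positive definite on $V_F$. Symmetric Gaussian elimination finds a nonzero integer vector $\Delta\in V_F$ on which it is nonpositive.

With $F$ held fixed, $\Psi+\Phi_F$ is then concave on the line $z+\R\Delta$. This line meets the cube in a segment with $z$ in its interior. Move to an endpoint where $\Psi+\Phi_F$ is no larger than at $z$. At least one coordinate of $F$ has become integral. Delete such coordinates from $F$ one at a time. A deletion from $F_j$ removes $\tau_j(n_j)/4$ from both terms of the $j$th summand of $\Phi_F$. If $n_j>1$, it also raises the coefficient of the subtracted term from $\tau_j(n_j)$ to $\tau_j(n_j-1)$. So the deletions do not increase the potential.

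There are at most $n$ moves. Each $\Delta$ is computed from $F$ and the input data, and a move multiplies the common denominator of $z$ by at most the absolute value of an entry of $\Delta$. Thus all numbers keep polynomial size.

\paragraph{Step 2: a distribution.}
Consider the following linear inequalities in $\beta$ and the symmetric matrices $W_j$:
\begin{align}
r^{\top}W_j\,r&\ge0&&\text{for all $j$ and all $r\in\mathbb{Z}^m$ with }\|r\|_\infty\le200m^2,\label{eq:psd}\\
\Psi(z)-\frac{L^2}{3}\sum_j\omega_j\tr W_j&\ge1&&\text{for all reachable integral }z.\label{eq:dual}
\end{align}
For every rational candidate we can find a violated inequality in polynomial time. A negative diagonal entry violates \eqref{eq:psd}, so assume $\tr W_j\ge0$ for all $j$. Put $W_j'=W_j+\frac{\tr W_j}{10m}I$. If all $W_j'\succeq0$, apply Step 1 to $\beta$ and the $W_j'$. Since $W_j\preceq W_j'$ and $1.1^2/4<1/3$, the point found violates \eqref{eq:dual}.

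Otherwise some $W_j$ has least eigenvalue $-\lambda<-\tr W_j/(10m)$. Its operator norm is then at most $\tr W_j+m\lambda\le11m\lambda$. Compute a rational approximate eigenvector $r_0$ with $r_0^{\top}W_jr_0\le-\lambda\|r_0\|^2/2$, scaled so that $100m^2\le\|r_0\|\le200m^2$. Round it to a nearest integer vector $r$. Then $\|r-r_0\|\le\|r_0\|/(100m)$, so
\[
r^{\top}W_jr\le\Bigl(-\frac12+\frac{33}{100}\Bigr)\lambda\|r_0\|^2<0,
\]
which violates \eqref{eq:psd}.

The ellipsoid method decides feasibility of a linear system in polynomial time, given a polynomial time separation procedure and a polynomial bound on the size of each inequality \cite[Theorem 6.4.1]{gls}. Here it reports infeasibility. The same run is valid for the polynomially many inequalities it generated, so these are already infeasible. By Farkas' lemma there are multipliers $\nu_{j,r}\ge0$ and $p_z\ge0$ for them, with $\sum_zp_z=1$, under which the left sides add up to the zero linear form. Comparing coefficients gives
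\[
\sum_zp_z\,z=z^0,\qquad
\sum_zp_z\,\xi_j(z)\xi_j(z)^{\top}+\sum_r\nu_{j,r}\,rr^{\top}=\frac{L^2}{3}\omega_jI\quad\text{for all }j.
\]
The multipliers can be found by linear programming, and $(p_z)$ is the required distribution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:couples}]
Form a network with an arc from each couple to each hospital, from each hospital to its class, and from each class to a sink. Every couple sends one unit of flow to the sink, divided among the hospitals according to its row of $M$. Let $z^0$ list the fractional parts of the arc flows. Let $V_F$ be the space of signed circulations supported on $F$. For the $j$th nonempty class, let $B_j$ be the set of arcs entering it, and give the arc leaving $h$ the vector $y_h$.

Adding the original integer parts to a reachable point gives a nonnegative flow with the original integer supplies and demand. So no node meets exactly one arc of the set $F$ of fractional arcs. If $F\ne\emptyset$, then, summing over the nodes $v$ that meet $F$,
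\[
\dim V_F\ge1+\sum_v\Bigl(\frac{\deg_Fv}{2}-1\Bigr)\ge1+\sum_j\max\Bigl(0,\frac{n_j}{2}-1\Bigr).
\]
The quantity $2\lceil n_j/5\rceil-2$ is zero for $1\le n_j\le5$. For $n_j\ge6$ it is at most $2(n_j-1)/5\le n_j/2-1$. Hence \eqref{eq:dim} holds with $L=5$.

Lemma~\ref{le:general} now gives a lottery over integral flows, that is, over placements, with the correct probabilities for every couple. The flow on each arc is the floor or the ceiling of its expectation, so $|d_h|\le2$. If the expected number of couples in a class $G$ has fractional part $\varphi$, then $\E|\sum_{h\in G}d_h|=4\varphi(1-\varphi)\le1$, which is \eqref{eq:class}. Finally, $\sum_{h\in G}d_hy_h=-2\xi_j$ for the corresponding block, and $4\cdot25/3\le36$. This gives \eqref{eq:cov}.
\end{proof}

\section{Upper bound for small capacities}\label{app:small}

\begin{proof}[Proof of Lemma~\ref{le:small}]
Here $\sigma\ge1$. Apply Lemma~\ref{le:couples} with one class and two families, namely the vectors $v_h$ and the unit vectors of $\R^H$. As shown in its proof, hospital $h$ receives at most the ceiling of its expected number of couples. This is at most $\lceil q_h/4\rceil\le q_h/2$. Therefore $0\le\sigma_h+d_h\le q_h\le2\sigma_h$, and the mean zero variables
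\[
\alpha_h=\frac{d_h}{\sigma_h},\qquad \xi(s)=\sum_hx_{sh}\alpha_h=\sum_hd_hv_h(s),\qquad \beta_h=\ip{v_h}{\xi}
\]
all lie in $[-1,1]$. Since $\|v_h\|^2\le\rho_0$, inequality \eqref{eq:cov} for the first family gives $\E\xi(s)^2=O(\rho_0)$ and $\E|\beta_h|=O(\rho_0)$. For any fixed signs $\epsilon_h$, the second family gives
\[
\E\Bigl(\sum_h\epsilon_hx_{sh}\alpha_h\Bigr)^2=O\Bigl(\sum_hv_h(s)^2\Bigr)=O(\rho_0),
\]
because $\sum_hv_h(s)\le1/\sigma\le1$. Fix $s$, and take $\epsilon_h$ to be the sign of $\E[\alpha_h\xi(s)]$. By the Cauchy--Schwarz inequality,
\[
\sum_hx_{sh}\bigl|\E[\alpha_h\xi(s)]\bigr|=O(\rho_0).
\]

For each outcome define the nonnegative matrix
\[
Y_{sh}=x_{sh}\,(1+\alpha_h)\,(1-\xi(s))\,(1-|\beta_h|).
\]
Row $s$ sums to at most $(1+\xi(s))(1-\xi(s))\le1$. Column $h$ sums to $(\sigma_h+d_h)(1-\beta_h)(1-|\beta_h|)\le\sigma_h+d_h$. The row deficits and the column deficits have the same total. If it is positive, add to each entry the product of its row and column deficits, divided by this total. We get a matrix $\hat Y\ge Y$ with row sums $1$ and column sums $\sigma_h+d_h$, which we decompose by the Birkhoff--von Neumann theorem.

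Since $0\le(1+\alpha_h)(1-\xi(s))\le4$,
\[
\E\hat Y_{sh}\ge x_{sh}\Bigl(1-\bigl|\E[\alpha_h\xi(s)]\bigr|-4\,\E|\beta_h|\Bigr).
\]
The error of $s$ equals $2\sum_h\max(0,\,x_{sh}-\E\hat Y_{sh})$, and by the estimates above this is $O(\rho_0)$.
\end{proof}

\end{document}
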